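# MULTI-SUBSPACE META-LEARNING OF DEEP NETWORKS IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-subspace meta-learning models heterogeneous tasks by networks whose weights lie near a few low-dimensional subspaces. Moment methods can learn subspace structure for linear regression, but for ReLU networks even one task is cryptographically hard. We show that small random deviations of the tasks from their subspaces remove this obstacle. For fixed depth and subspace dimension, we give a polynomial-time algorithm that learns a representation for the tasks from two noisy labels per task, on inputs drawn from a common pool. The input distribution is arbitrary, and no layer needs to be shared. After linear predictors are fitted on some larger tasks, a new task is learned from logarithmically many examples. The result needs boundedness and one non-degeneracy condition. For leaky ReLU networks, that condition holds on every instance after a small random shift of the subspaces. The requirement on the deviations is sharp: they may vanish on the first layer, but the problem is cryptographically hard if they vanish on the first two.

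## 1 INTRODUCTION

A learner that has solved many related tasks should need few examples for the next one. Typical meta-learning algorithms pursue this goal with one initialization (Finn et al., 2017), or with one initialization per cluster of tasks (Jerfel et al., 2019). The MUSML algorithm (Anonymous) uses a richer structure, in which the weights of each task's network lie near one of $K$ subspaces of dimension $m$.

MUSML was motivated by a gap in the theory. For linear regression, a shared subspace can be recovered from products of two labels of the same task (Kong et al., 2020; Tripuraneni et al., 2021). No comparable method was available for subspaces of network weights. MUSML uses gradient descent instead, and its analysis concerns stationary points and generalization with given subspaces. This leaves open whether any efficient algorithm can learn such a family of networks.

In the worst case the answer is no, because a single ReLU network is already hard to learn (Daniely & Vardi, 2021). Tasks, however, lie only *near* their subspaces. The analysis of MUSML counts this distance as an error. In this paper, we show that it is also a source of information that makes the problem tractable.

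Small variations of the weights expose the gradient of the network, and the gradient contains the hidden activations. The learner sees these activations only after multiplication by unknown functions of the input and mixing by an unknown linear map. Moreover, it sees them only on training inputs. Our algorithm does not undo the mixing. It makes forecasts whose low-degree moments can be exchanged with those of the observations. We prove that such forecasts must reproduce the forward pass of the network.

Our contributions are as follows.

(i) We give an algorithm that learns a representation for multi-subspace families of deep networks from two labels per task. It runs in polynomial time for fixed depth and $m$, under any input distribution that meets our boundedness and non-degeneracy conditions (Theorem 1).

(ii) We show that new tasks can then be learned at the rate $\tilde{\mathcal O}((m+\log K)/N_{tr})$ (Theorem 2). For leaky ReLU networks, non-degeneracy holds on every smoothed instance (Proposition 1).

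(iii) We show that the problem becomes cryptographically hard if two bottom layers are shared exactly, or if gradients are allowed to vanish (Theorem 3).

**Notations:** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|X\|_{L^k}=(\mathbb E|X|^k)^{1/k}$. For a vector $\mathbf h$, we write $\bar{\mathbf h}=(1,\mathbf h)$. For a multi-index $\omega$, $\mathbf z^\omega$ is the corresponding monomial, of degree $|\omega|$.

## 2 RELATED WORK

Sample complexity bounds for nonlinear shared representations usually assume that a non-convex empirical risk can be minimized (Tripuraneni et al., 2020; Du et al., 2021). Efficient algorithms are known when the tasks share a linear projection of the input, under specific input distributions (Gulluk et al., 2021; Collins et al., 2024).

The closest algorithmic results concern one shared hidden ReLU layer with many outputs. Ge et al. (2019) treat symmetric inputs. Bakshi et al. (2019) treat Gaussian inputs, and also arbitrary inputs in time exponential in the width. Here there are several hidden layers, and all of them can depend on the task. Daniely et al. (2023) show that perturbing the weights of a single ReLU network does not make it efficiently learnable.

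We use several known ideas. Random perturbations give gradient estimates (Flaxman et al., 2005), and inner products of gradients form the neural tangent kernel (Jacot et al., 2018). The gradient of a dense layer reveals its input when the coordinates are known (Geiping et al., 2020). A ReLU can be described by quadratic constraints (Raghunathan et al., 2018).

Our forecasting update is an instance of approachability (Blackwell, 1956) and defensive forecasting (Vovk et al., 2005). It is related to outcome indistinguishability (Dwork et al., 2021), including its version for higher moments (Farina & Perdomo, 2026). Turning uniqueness proofs into algorithms is the sum-of-squares paradigm (Barak & Steurer, 2014), and Juba (2019) uses such proofs with implicitly learned constraints. The step added here is to use exchangeability to transfer unknown constraints to the forecast and to cancel unknown multipliers.

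## 3 METHODOLOGY

### 3.1 PROBLEM FORMULATION

Fix a depth $L\ge2$ and a slope $\kappa\in[0,1)$, and let $\sigma(t)=\max(t,\kappa t)$. This is the ReLU for $\kappa=0$ and the leaky ReLU otherwise. A network with weights $\mathbf w=(\mathbf W_1,\dots,\mathbf W_L)\in\mathbb R^d$ computes

$$\mathbf h_0=\mathbf x,\qquad \mathbf a_l=\mathbf W_l\bar{\mathbf h}_{l-1},\qquad \mathbf h_l=\sigma(\mathbf a_l)\ \ (l<L),\qquad f(\mathbf x;\mathbf w)=\mathbf a_L\in\mathbb R.$$

Let $\mathbf V_l$ be $\mathbf W_l$ without its bias column. The backpropagated vectors are $\boldsymbol\delta_L=1$ and $\boldsymbol\delta_l=\sigma'(\mathbf a_l)\odot\mathbf V_{l+1}^\top\boldsymbol\delta_{l+1}$, with $\sigma'(0)=\kappa$. When no hidden pre-activation is zero,

$$\nabla_{\mathbf W_l}f=\boldsymbol\delta_l\bar{\mathbf h}_{l-1}^\top. \tag{1}$$

A task $\tau$ has weights

$$\mathbf w_\tau=\mathbf s_\tau+\rho\,\boldsymbol\xi_\tau,\qquad 0<\rho\le1.$$

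The point $\mathbf s_\tau$ has an arbitrary distribution $\nu$ on a union of $K$ unknown linear or affine subspaces of dimension $m\ge1$. The *deviation* $\boldsymbol\xi_\tau$ is independent of $\mathbf s_\tau$. Neither is observed.

Inputs follow an unknown distribution $\mathcal D$, common to all tasks. Given the task and the inputs, labels are independent, lie in $[-1,1]$, and have mean $f(\mathbf x;\mathbf w_\tau)$. In particular, labels may be single bits. The excess squared risk of a predictor $g$ is

$$\mathcal E_\tau(g)=\mathbb E_{\mathbf x\sim\mathcal D}\,(g(\mathbf x)-f(\mathbf x;\mathbf w_\tau))^2.$$

Following Kong et al. (2020), we use two kinds of independent training tasks.

- Each of $T$ *light* tasks labels a uniformly random pair of distinct positions in a pool of i.i.d. inputs. Inputs are therefore reused across tasks, as they are when episodes are sampled from a fixed data set.
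- Each of $T'$ *heavy* tasks has $n'$ fresh examples.

A test task has $N_{tr}$ fresh examples. Risk is measured on new inputs, so completing the missing labels of the pool does not solve the problem.

### 3.2 META-LEARNING BY EXCHANGEABLE FORECASTS

Split the pool into *anchors* $\mathbf x^\circ_1,\dots,\mathbf x^\circ_r$ and a *stream* $\mathbf x_1,\dots,\mathbf x_n$. For each $t$, the light tasks give a vector $\mathbf z_t\in[-1,1]^r$ whose $i$th entry estimates

$$\mathbb E_\tau[f(\mathbf x_i^\circ;\mathbf w_\tau)f(\mathbf x_t;\mathbf w_\tau)].$$

The meta-learner forecasts the moments of $\mathbf z_t$ from $\mathbf x_t$.

Let $\mathcal M$ be the set of linear functionals $\mu$ on polynomials of degree at most 48 in $\mathbf z\in\mathbb R^r$ such that

$$\mu[1]=1,\qquad |\mu[\mathbf z^\omega]|\le1,\qquad \mu[P^2]\ge0\ \text{ whenever }\deg P\le24.$$

Such functionals are called pseudo-expectations. The evaluation $\mathrm{ev}_{\mathbf z}$ at any point of $[-1,1]^r$ is one of them. With $\Lambda$ a bound on $\|\mathbf x\|$, define

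$$\Psi(\mathbf x,\mu)=\big((\mathbf x/\Lambda)^\alpha\,\mu[\mathbf z^\omega]\big)_{|\alpha|\le24,\ |\omega|\le48}\in[-1,1]^q,$$

where $q$ is the number of pairs $(\alpha,\omega)$. For a skew-symmetric matrix $\boldsymbol\Gamma$, the deterministic routine $\mathrm{Forecast}(\mathbf x,\boldsymbol\Gamma)$ returns $\mu\in\mathcal M$ satisfying

$$\Psi(\mathbf x,\mu)^\top\boldsymbol\Gamma\,\Psi(\mathbf x,\mu')\le1\quad\text{for all }\mu'\in\mathcal M. \tag{2}$$

This is a convex problem, and Lemma 1 shows that it is always feasible.

**Algorithm 1.**

*Meta-learner:*

1. Let $z_{t,i}$ be the average product of the two labels over the light tasks that labeled the pair $(\mathbf x_i^\circ,\mathbf x_t)$. Use $0$ if there is no such task.
2. Set $\boldsymbol\Gamma_1=0$. For $t=1,\dots,n$, compute $\mu_t=\mathrm{Forecast}(\mathbf x_t,\boldsymbol\Gamma_t)$ and
$$\mathbf u_t=\Psi(\mathbf x_t,\mu_t),\qquad \mathbf v_t=\Psi(\mathbf x_t,\mathrm{ev}_{\mathbf z_t}),\qquad \boldsymbol\Gamma_{t+1}=\boldsymbol\Gamma_t+\mathbf u_t\mathbf v_t^\top-\mathbf v_t\mathbf u_t^\top.$$
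3. Draw $t$ uniformly from $\{1,\dots,n\}$. Define the representation $\phi(\mathbf x)=\mu[\mathbf z]\in[-1,1]^r$, where $\mu=\mathrm{Forecast}(\mathbf x,\boldsymbol\Gamma_t)$.
4. For each heavy task, fit $\langle\boldsymbol\beta,\phi\rangle$ over $\|\boldsymbol\beta\|_\infty\le B$ by averaged projected stochastic gradient descent on the squared loss. Clip the predictions to $[-1,1]$.

*Base learner:* return the predictor $\hat g$ from Step 4 with the smallest squared loss on the test task's training set.

### 3.3 THEORETICAL ANALYSIS

Let $\gamma(\mathbf x,\mathbf s)$ be the minimum of the absolute hidden pre-activations and of $\|\boldsymbol\delta_2\|,\dots,\|\boldsymbol\delta_L\|$, for the network with weights $\mathbf s$ on input $\mathbf x$.

**Assumption 1.** There are $\Lambda\ge2$ and a fixed $\theta\in(0,1]$ such that:

(i) $d$, $\|\mathbf x\|$, $\|\mathbf s_\tau\|$ and $\|\boldsymbol\xi_\tau\|$ are at most $\Lambda$;

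(ii) the coordinates of $\boldsymbol\xi_\tau$ are centered and uncorrelated, and those belonging to $\mathbf W_2,\dots,\mathbf W_L$ have variance one;

(iii) $\Pr_{\mathbf x\sim\mathcal D,\,\mathbf s\sim\nu}[\gamma(\mathbf x,\mathbf s)\le\lambda]\le\Lambda\lambda^\theta$ for all $\lambda\ge\rho$.

Condition (iii) says that neurons are rarely at their kinks and that gradients rarely vanish. The subspaces need not be separated or equally likely. Condition (ii) allows $\boldsymbol\xi_\tau$ to change just one random coordinate. In that case, the tasks lie exactly in a union of at most $Kd$ subspaces of dimension at most $m+1$.

We use the following sizes, rounding counts up to integers:

$$J=K(3\Lambda/\rho)^m,\qquad B=(J/\rho^3)^{1/2},\qquad r=(B/\rho)^{48},\qquad n=(3q/\rho)^2(rB)^{96},$$

$$T=((r+n)rB/\rho)^2,\qquad T'=J/\rho,\qquad n'=(rB)^4/\rho^2.$$

Throughout, $C,c>0$ denote constants that depend only on $L,\kappa,\theta$. The proofs are given in the Appendix.

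**Theorem 1.** *Under Assumption 1, Algorithm 1 uses $(K(\Lambda/\rho)^m)^{\mathcal O(1)}$ examples and time for meta-training, and $\phi$ can be evaluated within the same time. The representation $\phi$ depends only on the light tasks and their pool, and*

$$\mathbb E\min_{\|\boldsymbol\beta\|_\infty\le B}\mathcal E_\tau(\langle\boldsymbol\beta,\phi\rangle)\le\Lambda^C\rho^c,$$

*where the expectation is over meta-training and a new task $\tau$.*

Thus error $\epsilon$ is reached for every inverse-polynomial $\rho\le(\epsilon/\Lambda^C)^{1/c}$. For fixed $L$ and $m$, the cost is polynomial in the input dimension, the width, the weight norms, $K$ and $1/\epsilon$. The algorithm does not need to know the architecture.

We next consider few-shot adaptation.

**Theorem 2.** *Under Assumption 1, the base learner satisfies*

$$\mathbb E\,\mathcal E_\tau(\hat g)\le\Lambda^C\rho^c+\mathcal O\!\left(\frac{m\log(\Lambda/\rho)+\log K}{N_{tr}}\right).$$

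The excess risk bound stated for MUSML is $\mathcal O(K\sqrt m/N_{tr})$ plus the distance from the task to the *learned* subspaces. That distance is not controlled there, and the bound assumes a stable global minimizer of the inner problem. Theorem 2 covers both meta-training and adaptation, with no optimization oracle.

Condition (iii) is generic in the sense of smoothed analysis. Call a layer *dead* on an input if $\sigma'$ vanishes at all its neurons. This cannot happen when $\kappa>0$.

**Proposition 1.** *Let $\mathcal D$ and $\nu$ be arbitrary, with $d,\|\mathbf x\|,\|\mathbf s\|\le\Lambda_0$ and $\Lambda_0\ge2$. Let $\rho_0,\eta\in(0,1)$, and translate $\nu$ by one vector $\mathbf g\sim\mathcal N(0,\rho_0^2\mathbf I)$. Put $\Lambda=(\Lambda_0/(\rho_0\eta))^C$. With probability at least $1-\eta$ over $\mathbf g$, the translated distribution satisfies $\|\mathbf s\|\le\Lambda$ and, for all $\lambda>0$,*

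$$\Pr[\gamma(\mathbf x,\mathbf s)\le\lambda]\le\Lambda\lambda^{1/(2L)}+\Pr[\text{one of the layers }2,\dots,L-1\text{ is dead}].$$

### 3.4 SHARING THE BOTTOM LAYERS

To save memory, the practical version of MUSML shares its bottom layers across tasks. Assumption 1 permits the first layer to be shared exactly. This cannot be extended to two layers, under the local pseudorandom generator assumption used by Daniely & Vardi (2021).

**Assumption 2.** For every constant $e>1$ there are a constant $k$ and a predicate $\Pi:\{0,1\}^k\to\{0,1\}$ with the following property. Draw a uniform seed $\mathbf u\in\{0,1\}^N$ and $N^e$ independent uniform $k$-tuples $I$ of distinct indices. Given the tuples, no polynomial-time algorithm distinguishes the bits $\Pi(\mathbf u_I)$ from uniform bits with advantage greater than $1/3$.

**Theorem 3.** *Fix $L\ge3$ and $a\ge1$, and suppose Assumption 2 holds. Change Assumption 1 in either of these ways:*

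*(i) the deviation is zero on $\mathbf W_1$ and $\mathbf W_2$, and has variance one on the other coordinates;*

*(ii) $\kappa=0$, and the vectors $\boldsymbol\delta_l$ are omitted from the definition of $\gamma$.*

*Then no algorithm running in time $\mathrm{poly}(\Lambda)$ has expected excess risk at most $10^{-3}$ on all instances with $K=m=1$ and $\rho=\Lambda^{-a}$. This holds even with noiseless labels and polynomially many examples per task.*

## 4 CONCLUSION

Products of two labels per task suffice to learn a representation for multi-subspace families of deep networks, provided the tasks deviate slightly from their subspaces in every layer after the first. Sharing two layers exactly can turn this tractable problem into a hard one.

The result has several limits. The time is polynomial only for fixed $m$ and $L$, and the exponents are far too large for practice. The algorithm returns predictors and does not recover subspace bases. It gives no guarantee for the gradient updates of MUSML. We leave open whether the common pool can be removed, and whether the result extends to smooth activations and the cross-entropy loss.

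## REFERENCES

Anonymous. Multi-subspace structured meta-learning. Manuscript.

A. Bakshi, R. Jayaram, and D. Woodruff. Learning two layer rectified neural networks in polynomial time. *COLT*, 2019.

B. Barak and D. Steurer. Sum-of-squares proofs and the quest toward optimal algorithms. *ICM*, 2014.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

L. Collins, H. Hassani, M. Soltanolkotabi, A. Mokhtari, and S. Shakkottai. Provable multi-task representation learning by two-layer ReLU neural networks. *ICML*, 2024.

A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.

A. Daniely, N. Srebro, and G. Vardi. Computational complexity of learning neural networks: Smoothness and degeneracy. *NeurIPS*, 2023.

S. Du, W. Hu, S. Kakade, J. Lee, and Q. Lei. Few-shot learning via learning the representation, provably. *ICLR*, 2021.

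C. Dwork, M. Kim, O. Reingold, G. Rothblum, and G. Yona. Outcome indistinguishability. *STOC*, 2021.

G. Farina and J. C. Perdomo. Defensive generation. arXiv:2602.21390, 2026.

C. Finn, P. Abbeel, and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.

A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting. *SODA*, 2005.

R. Ge, R. Kuditipudi, Z. Li, and X. Wang. Learning two-layer neural networks with symmetric inputs. *ICLR*, 2019.

J. Geiping, H. Bauermeister, H. Dröge, and M. Moeller. Inverting gradients: How easy is it to break privacy in federated learning? *NeurIPS*, 2020.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

H. I. Gulluk, Y. Sun, S. Oymak, and M. Fazel. Sample efficient subspace-based representations for nonlinear meta-learning. arXiv:2102.07206, 2021.

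L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

G. Jerfel, E. Grant, T. Griffiths, and K. Heller. Reconciling meta-learning and continual learning with online mixtures of tasks. *NeurIPS*, 2019.

B. Juba. Polynomial-time probabilistic reasoning with partial observations via implicit learning in probability logics. *AAAI*, 2019.

W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.

A. Raghunathan, J. Steinhardt, and P. Liang. Semidefinite relaxations for certifying robustness to adversarial examples. *NeurIPS*, 2018.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

N. Tripuraneni, M. Jordan, and C. Jin. On the theory of transfer learning: The importance of task diversity. *NeurIPS*, 2020.

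N. Tripuraneni, C. Jin, and M. Jordan. Provable meta-learning of linear representations. *ICML*, 2021.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

## A APPENDIX

### A.1 PROOF OF THEOREM 1

Call a quantity **bounded** if its absolute value is at most $\Lambda^C$, and **small** if it is at most $\Lambda^C\rho^c$. The constants may change from line to line. They are uniform over coordinates and neurons, and change only $\mathcal O(L)$ times. We may assume $\rho\le\Lambda^{-C_0}$ for any fixed $C_0$, since otherwise $\boldsymbol\beta=0$ already has small error.

**Lemma 1.** *Forecast can be implemented in polynomial time. Every entry of $\boldsymbol\Gamma_{n+1}/n$ has absolute value at most $3q/\sqrt n$.*

*Proof.* The left side of (2) is bilinear on the compact convex set $\mathcal M\times\mathcal M$. It vanishes when $\mu=\mu'$, by skew-symmetry. The minimax theorem therefore gives a $\mu$ for which it is at most $0$ for every $\mu'$.

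The maximum over $\mu'$ is a convex function of $\mu$ and is evaluated by a semidefinite program. Within the hyperplane $\mu[1]=1$, the set $\mathcal M$ contains a ball of radius $2^{-\mathrm{poly}(r)}$ around the moments of the uniform distribution on $[-1,1]^r$. Hence the ellipsoid method finds a feasible minimizer to additive accuracy $1$, in time polynomial in $q$ and the bit length of the data (Grötschel et al., 1988).

By (2) and $\|\mathbf u_t\|,\|\mathbf v_t\|\le\sqrt q$,

$$\|\boldsymbol\Gamma_{t+1}\|^2\le\|\boldsymbol\Gamma_t\|^2+4\mathbf u_t^\top\boldsymbol\Gamma_t\mathbf v_t+4q^2\le\|\boldsymbol\Gamma_t\|^2+8q^2.$$

Summing over $t$ proves the lemma. □

Since $q\le(\Lambda+1)^{24}(r+1)^{48}$, the bounds on time and examples in Theorem 1 follow.

For the rest of this subsection, expectations are over the meta-training data, an independent $\mathbf s\sim\nu$, and an independent uniform $t\in\{1,\dots,n\}$. Evaluate the network with weights $\mathbf s$ at $\mathbf x_t$, and define

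$$\boldsymbol\zeta^*=\big(f(\mathbf x_t;\mathbf s),\ \boldsymbol\delta_2\bar{\mathbf h}_1^\top,\ \dots,\ \boldsymbol\delta_L\bar{\mathbf h}_{L-1}^\top\big).$$

This vector is bounded. The next lemma shows that it is approximately a linear function of $\mathbf z_t$. The algorithm never computes this function.

**Lemma 2.** *There is a linear map $\ell$, depending only on $\mathbf s$ and the anchors, whose matrix entries lie in $[-B,B]$, such that every coordinate of $\ell(\mathbf z_t)-\boldsymbol\zeta^*$ has small $L^{48}$ norm.*

*Proof.* By the volume bound for covering numbers, the support of $\nu$ can be partitioned into at most $J$ cells of diameter at most $2\rho$. Cells of mass below $\rho/J$ have total mass at most $\rho$. On these cells set $\ell=0$, which contributes a small error because $\boldsymbol\zeta^*$ is bounded. Now suppose that $\mathbf s$ lies in a cell $\mathcal C$ of mass $\pi\ge\rho/J$.

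*Step 1: averages over tasks give the gradient.* Work in the Hilbert space of square-integrable functions of $\tau$. Let $F(\mathbf x)$ be the function $\tau\mapsto f(\mathbf x;\mathbf w_\tau)$, so that $\|F(\mathbf x)\|\le1$ almost surely. Define

$$b_0(\tau)=\frac{\mathbb 1[\mathbf s_\tau\in\mathcal C]}{\pi},\qquad b_j(\tau)=\frac{\mathbb 1[\mathbf s_\tau\in\mathcal C]\,\xi_{\tau,j}}{\rho\pi},$$

where $j$ ranges over the coordinates of $\mathbf W_2,\dots,\mathbf W_L$. Each of these functions has norm at most $B$.

On the ball $\|\mathbf w\|\le3\Lambda$, the output and all pre-activations are Lipschitz in $\mathbf w$ with a bounded constant. Thus $\langle b_0,F(\mathbf x)\rangle$ is within $\Lambda^C\rho$ of $f(\mathbf x;\mathbf s)$. Since $\boldsymbol\xi_\tau$ is centered and independent of $\mathbf s_\tau$,

$$\langle b_j,F(\mathbf x)\rangle=\mathbb E\left[\frac{f(\mathbf x;\mathbf s_\tau+\rho\boldsymbol\xi_\tau)-f(\mathbf x;\mathbf s_\tau)}{\rho}\,\xi_{\tau,j}\ \middle|\ \mathbf s_\tau\in\mathcal C\right]. \tag{3}$$

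This quantity is always bounded.

If $\gamma(\mathbf x,\mathbf s)>\sqrt\rho$, no hidden neuron changes sign within distance $(2+\Lambda)\rho$ of $\mathbf s$. On that ball, $f(\mathbf x;\cdot)$ is a polynomial with bounded Hessian. Taylor's theorem and Assumption 1(ii) show that (3) is within $\Lambda^C\rho$ of $\partial_jf(\mathbf x;\mathbf s)$. The remaining pairs $(\mathbf x,\mathbf s)$ have probability at most $\Lambda\rho^{\theta/2}$. By (1), the numbers $\langle b_0,F(\mathbf x_t)\rangle$ and $\langle b_j,F(\mathbf x_t)\rangle$ therefore approximate the coordinates of $\boldsymbol\zeta^*$ with small $L^{48}$ error.

*Step 2: the anchors suffice.* Let $b$ be one of these functions. Put $b^{(1)}=0$ and

$$e_i=\langle b-b^{(i)},F(\mathbf x_i^\circ)\rangle,\qquad b^{(i+1)}=b^{(i)}+e_iF(\mathbf x_i^\circ).$$

Then $\|b-b^{(i+1)}\|^2\le\|b-b^{(i)}\|^2-e_i^2$. Hence $\sum_ie_i^2\le B^2$ and $\|b-b^{(i)}\|\le B$. The average $\bar b$ of $b^{(1)},\dots,b^{(r)}$ has the form $\sum_i\beta_iF(\mathbf x_i^\circ)$ with $|\beta_i|\le B$.

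Since $b^{(i)}$ is independent of $\mathbf x_i^\circ$, Jensen's inequality gives $\mathbb E\langle b-\bar b,F(\mathbf x_t)\rangle^2\le B^2/r$. This inner product is at most $B$ in absolute value. Its 48th moment is therefore at most $B^{48}/r\le\rho^{48}$.

*Step 3: sampling error.* Given the pool, each product averaged in $z_{t,i}$ has mean $\langle F(\mathbf x_i^\circ),F(\mathbf x_t)\rangle$. The number of such products is binomial with mean at least $T/(r+n)^2$. The Chernoff and Hoeffding bounds show that $z_{t,i}$ has $L^{48}$ error $\mathcal O((r+n)/\sqrt T)$.

Consequently, $\sum_i\beta_iz_{t,i}$ differs from $\langle\bar b,F(\mathbf x_t)\rangle$ by $\mathcal O(rB(r+n)/\sqrt T)=\mathcal O(\rho)$ in $L^{48}$. Take these vectors $(\beta_i)$ as the rows of $\ell$. □

We now view the forecasts through $\ell$. Let $\boldsymbol\zeta$ and $\boldsymbol\zeta'$ be formal variables of the same shape as $\boldsymbol\zeta^*$. For a polynomial $P$ in $\boldsymbol\zeta$, possibly with random coefficients, set

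$$\tilde{\mathbb E}P=\mathbb E\,\mu_t[P(\ell(\mathbf z))],\qquad \|P\|_*=(\tilde{\mathbb E}P^2)^{1/2}.$$

For $\deg P\le24$ and any random $Z\ge0$, we have $\tilde{\mathbb E}[ZP^2]\ge0$. Thus $\|\cdot\|_*$ is a seminorm, and the Cauchy–Schwarz inequality holds.

We use two classes of polynomials.

- An **admissible** polynomial has degree at most 24 in $\boldsymbol\zeta$. Its coefficients are bounded functions of $(\mathbf x_t,\mathbf s)$.
- A **two-copy** polynomial has degree at most 24 in each of $\mathbf x,\boldsymbol\zeta,\boldsymbol\zeta'$. Its coefficients are bounded functions of $\mathbf s$ alone.

For a two-copy polynomial $P$, let $P'$ be the result of exchanging $\boldsymbol\zeta$ and $\boldsymbol\zeta'$. Under $\tilde{\mathbb E}$ we always substitute $\mathbf x=\mathbf x_t$ and $\boldsymbol\zeta'=\boldsymbol\zeta^*$, which makes a two-copy polynomial admissible. So $\boldsymbol\zeta$ represents the forecast, and $\boldsymbol\zeta'$ represents the true network.

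**Lemma 3 (exchangeability).** *(a) If $P$ is admissible, then $\tilde{\mathbb E}P$ is bounded. (b) If $P$ is two-copy, then $\tilde{\mathbb E}P-\tilde{\mathbb E}P'$ is small.*

*Proof.* The coefficients of $\ell(\mathbf z)^\omega$, as a polynomial in $\mathbf z$, have absolute sum at most $(rB)^{|\omega|}$. Expand in monomials and apply Lemma 1. For $|\alpha|\le24$ and $|\omega|+|\omega'|\le48$, and for every $\mathbf s$ and every realization of the data, this gives

$$\left|\frac1n\sum_{t=1}^n\mathbf x_t^\alpha\Big(\mu_t[\ell^\omega]\,\ell(\mathbf z_t)^{\omega'}-\mu_t[\ell^{\omega'}]\,\ell(\mathbf z_t)^\omega\Big)\right|\le\Lambda^{24}(rB)^{48}\frac{3q}{\sqrt n}\le\Lambda^{24}\rho. \tag{4}$$

For $|\omega|\le24$, apply (4) with indices $(0,2\omega,0)$:

$$\mathbb E\,(\mu_t[\ell^\omega])^2\le\mathbb E\,\mu_t[\ell^{2\omega}]\le\mathbb E\,\ell(\mathbf z_t)^{2\omega}+\Lambda^{24}\rho.$$

The right side is bounded by Lemma 2. The number of monomials is also bounded, so (a) follows.

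For (b), multiply (4) by the corresponding coefficient of $P$, sum over the monomials of $P$, and take expectations. This gives the claim with $\ell(\mathbf z_t)$ in place of $\boldsymbol\zeta^*$. Replacing $\ell(\mathbf z_t)$ by $\boldsymbol\zeta^*$ changes each term by at most

$$\Lambda^C\,\|\mu_t[\ell^\omega]\|_{L^2}\,\|\ell(\mathbf z_t)^{\omega'}-(\boldsymbol\zeta^*)^{\omega'}\|_{L^2},\qquad |\omega|,|\omega'|\le24.$$

The last factor is small, by telescoping the product, Hölder's inequality and Lemma 2. □

Write $\boldsymbol\zeta=(o,\mathbf G_2,\dots,\mathbf G_L)$, and let $\mathbf g_l$ be the first column of $\mathbf G_l$. Define the polynomials

$$D_0=1,\quad\mathbf N_0=\bar{\mathbf x},\qquad D_l=\|\mathbf g_{l+1}\|^2,\quad\mathbf N_l=\mathbf G_{l+1}^\top\mathbf g_{l+1}\quad(1\le l<L).$$

At $\boldsymbol\zeta'=\boldsymbol\zeta^*$, they satisfy

$$\mathbf N_l'=D_l'\,\bar{\mathbf h}_l,\qquad D_l'\ge\gamma(\mathbf x_t,\mathbf s)^2,\qquad D_{L-1}'=1. \tag{5}$$

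Write $P\approx0$ if $\|P\|_*$ is small, entrywise for vectors. This property is preserved by sums of boundedly many terms with bounded, possibly random, coefficients.

**Lemma 4.**

*(a) If $P,Q$ are admissible of degree at most 4 and $P\approx0$, then $PQ\approx0$.*

*(b) Let $P$ be a two-copy polynomial of degree at most 12 in each of $\mathbf x$ and $\boldsymbol\zeta$ that does not involve $\boldsymbol\zeta'$. If $P$ vanishes at $(\mathbf x_t,\boldsymbol\zeta^*)$, then $P\approx0$.*

*(c) Let $P$ be a two-copy polynomial of degree at most 2 in each group of variables, with $P'=-P$. If $D_lD_l'P\approx0$ for some $l$, then $P\approx0$.*

*Proof.* (a) We have $\|PQ\|_*^2\le\|P\|_*\|PQ^2\|_*$. The last factor is bounded by Lemma 3(a), since $(PQ^2)^2$ has degree at most 24.

(b) By Lemma 3(b), $\tilde{\mathbb E}P^2$ differs by a small amount from $\tilde{\mathbb E}(P')^2=0$.

(c) We first show that $D_l'Q\approx0$ implies $Q\approx0$, for any admissible $Q$ of degree at most 4. By (5), $1\le\lambda^{-4}(D_l')^2+\mathbb 1[\gamma\le\lambda]$. For $\lambda\ge\rho$, positivity, Cauchy–Schwarz and Assumption 1(iii) give

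$$\|Q\|_*^2\le\lambda^{-4}\|D_l'Q\|_*^2+(\Lambda\lambda^\theta)^{1/2}\|Q^2\|_*.$$

If $\|D_l'Q\|_*\le\Lambda^C\rho^c$, where we may take $c\le1$, the choice $\lambda=\rho^{c/4}$ makes both terms small.

Applying this with $Q=D_lP$ gives $D_lP\approx0$. Exchanging the two copies in $D_l^2P^2$ produces $(D_l')^2P^2$, so $D_l'P\approx0$ by Lemma 3(b). A second application, with $Q=P$, gives $P\approx0$. □

Part (c) cancels the forecast's multiplier $D_l$, although only the true multiplier $D_l'$ is known to be nonzero. We can now follow the forward pass.

**Lemma 5.** *Let $\boldsymbol\Delta_l=D_l'\mathbf N_l-D_l\mathbf N_l'$. Then $\boldsymbol\Delta_l\approx0$ for $0\le l<L$.*

*Proof.* We have $\boldsymbol\Delta_0=0$. Let $l\ge1$ and suppose $\boldsymbol\Delta_{l-1}\approx0$. The first entry of $\mathbf N_l$ is $D_l$, so the first entry of $\boldsymbol\Delta_l$ is zero. Fix a neuron $j$ of layer $l$. With $\mathbf W_l$ taken from $\mathbf s$, put

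$$M=D_lD_{l-1},\qquad A=D_l(\mathbf W_l\mathbf N_{l-1})_j,\qquad H=D_{l-1}N_{l,j},\qquad U=\frac{2H-(1+\kappa)A}{1-\kappa}.$$

These have degree at most 4 in $\boldsymbol\zeta$ and at most 1 in $\mathbf x$, and $M$ is a sum of squares. Since $2\sigma(a)=(1+\kappa)a+(1-\kappa)|a|$, equation (5) gives the true values

$$A'=M'a_{l,j},\qquad H'=M'\sigma(a_{l,j}),\qquad U'=M'|a_{l,j}|.$$

Thus $U'\ge0$ and $(U')^2=(A')^2$. Lemma 4(b) gives $U^2-A^2\approx0$.

By the induction hypothesis and Lemma 4(a),

$$M'A-MA'=D_lD_l'\,(\mathbf W_l\boldsymbol\Delta_{l-1})_j\approx0. \tag{6}$$

Let $X=M'U-MU'$ and $Y=M'U+MU'$. Using $(U')^2=(A')^2$, then (6) and Lemma 4(a), we get

$$XY=(M')^2(U^2-A^2)+(M'A-MA')(M'A+MA')\approx0. \tag{7}$$

It remains to exclude the wrong sign of $U$. For a deterministic $\lambda\in(0,1]$, let $P=MU'(\lambda+X)^2$. Then $\tilde{\mathbb E}P\ge0$, because $M$ is a sum of squares and $U'\ge0$. By Lemma 3(b), $\tilde{\mathbb E}P'\ge-\Lambda^C\rho^c$, uniformly in $\lambda$. Since $X'=-X$,

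$$P+P'=MU'(\lambda+X)^2+M'U(\lambda-X)^2=\lambda^2Y-2\lambda X^2+X^2Y.$$

Therefore

$$2\lambda\|X\|_*^2\le\lambda^2\,\tilde{\mathbb E}Y+\|X\|_*\|XY\|_*+\Lambda^C\rho^c.$$

Both $\tilde{\mathbb E}Y$ and $\|X\|_*$ are bounded by Lemma 3(a). With (7), and after adjusting constants, we obtain $\|X\|_*^2\le\Lambda^C(\lambda+\rho^c/\lambda)$. Taking $\lambda=\rho^{c/2}$ shows that $X\approx0$.

Finally, by this and (6),

$$D_{l-1}D_{l-1}'\,\Delta_{l,j}=M'H-MH'=\tfrac{1-\kappa}2X+\tfrac{1+\kappa}2(M'A-MA')\approx0.$$

Lemma 4(c) gives $\Delta_{l,j}\approx0$. □

*Proof of Theorem 1.* By (5) and Lemma 4(b), $D_{L-1}-1\approx0$ and $o-\mathbf W_L\mathbf N_{L-1}\approx0$. Using (5) again and Lemma 5,

$$o-f(\mathbf x_t;\mathbf s)=(o-\mathbf W_L\mathbf N_{L-1})+\mathbf W_L\boldsymbol\Delta_{L-1}+(D_{L-1}-1)f(\mathbf x_t;\mathbf s)\approx0.$$

Let $\boldsymbol\beta_{\mathbf s}$ be the row of $\ell$ that corresponds to $o$. Since $\mu_t[P]^2\le\mu_t[P^2]$, the quantity

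$$\mathbb E\big(\langle\boldsymbol\beta_{\mathbf s},\mu_t[\mathbf z]\rangle-f(\mathbf x_t;\mathbf s)\big)^2$$

is small.

For each $t$, the input $\mathbf x_t$ is independent of $(\boldsymbol\Gamma_t,\mathbf s,\boldsymbol\beta_{\mathbf s})$. We may therefore replace $\mathbf x_t$ by a fresh $\mathbf x\sim\mathcal D$, which replaces $\mu_t[\mathbf z]$ by $\phi(\mathbf x)$. Take $\mathbf s=\mathbf s_\tau$. The theorem follows because $\|\boldsymbol\beta_{\mathbf s}\|_\infty\le B$ and $|f(\mathbf x;\mathbf w_\tau)-f(\mathbf x;\mathbf s_\tau)|\le\Lambda^C\rho$. □

### A.2 PROOF OF THEOREM 2

We use two standard facts.

- For a convex objective on a domain of diameter $R$, with stochastic gradients of norm at most $G$, averaged projected stochastic gradient descent has expected suboptimality $\mathcal O(RG/\sqrt{n'})$ after $n'$ steps (Shalev-Shwartz & Ben-David, 2014, Chapter 14).
- Suppose the labels and $T'$ fixed predictors take values in $[-1,1]$. Least-squares selection on $N_{tr}$ independent examples has expected excess risk at most twice that of the best predictor, plus $\mathcal O((1+\log T')/N_{tr})$ (Györfi et al., 2002, Theorem 7.1).

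In Step 4, $R=2B\sqrt r$ and $G\le4Br^{3/2}$, so the suboptimality is $\mathcal O(\rho)$. Clipping does not increase the risk. By Theorem 1, the predictor $g_i$ of heavy task $\tau_i$ therefore has small $\mathbb E\,\mathcal E_{\tau_i}(g_i)$.

Use the cells of Lemma 2, with masses $\pi_{\mathcal C}$. The probability that the test task's cell contains no heavy task is

$$\sum_{\mathcal C}\pi_{\mathcal C}(1-\pi_{\mathcal C})^{T'}\le J/T'\le\rho.$$

On this event, every predictor has excess risk at most 4.

Otherwise, let $i^*$ be the first heavy task in that cell. Given the cell, this task has the conditional task distribution. Hence

$$\mathbb E\big[\mathbb 1[i^*\text{ exists}]\,\mathcal E_{\tau_{i^*}}(g_{i^*})\big]\le\mathbb E\,\mathcal E_{\tau_1}(g_1).$$

Also $\|\mathbf w_{\tau_{i^*}}-\mathbf w_\tau\|\le(2+2\Lambda)\rho$, so

$$\mathcal E_\tau(g_{i^*})\le2\,\mathcal E_{\tau_{i^*}}(g_{i^*})+\Lambda^C\rho^2.$$

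Thus $\mathbb E\min_i\mathcal E_\tau(g_i)$ is small. The second fact completes the proof, since $1+\log T'=\mathcal O(m\log(\Lambda/\rho)+\log K)$. □

### A.3 PROOF OF PROPOSITION 1

A Gaussian variable $X$ with standard deviation at least $v$ satisfies $\Pr[|X|\le\lambda]\le\lambda/v$, whatever its mean. Integrating gives $\mathbb E|X|^{-1/2}\le2/\sqrt v$.

Fix an input and an untranslated weight vector, so that only $\mathbf g$ is random. Given the earlier layers, each pre-activation is Gaussian with standard deviation at least $\rho_0$, because of its bias.

For $2\le l<L$, define

$$R_l=\|\boldsymbol\delta_l\|\,\|\bar{\mathbf h}_l\|/\|\boldsymbol\delta_{l+1}\|$$

if layer $l$ is not dead and $\boldsymbol\delta_{l+1}\ne0$. Otherwise let $R_l=1$.

Condition on $\mathbf a_{l+1}$ and on all weights except $\mathbf W_{l+1}$. This fixes $\mathbf a_l$ and $\boldsymbol\delta_{l+1}$. The rows of $\mathbf W_{l+1}$ remain independent Gaussian vectors. In each row, the entry that multiplies $h_{l,j}$ has variance

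$$\rho_0^2\big(1-h_{l,j}^2/\|\bar{\mathbf h}_l\|^2\big)\ge\rho_0^2/\|\bar{\mathbf h}_l\|^2.$$

If layer $l$ is not dead, choose $j$ with $\sigma'(a_{l,j})>0$. Then $\delta_{l,j}$ is conditionally Gaussian with standard deviation at least $c\rho_0\|\boldsymbol\delta_{l+1}\|/\|\bar{\mathbf h}_l\|$. Hence $\mathbb ER_l^{-1/2}\le C/\sqrt{\rho_0}$.

Let

$$Z=1+\sum_{l<L}\sum_j|a_{l,j}|^{-1/2}+\sum_{l=2}^{L-1}R_l^{-1/2}.$$

We have shown that $\mathbb EZ\le C\Lambda_0/\sqrt{\rho_0}$. By Fubini's theorem and Markov's inequality, with probability at least $1-\eta$ over $\mathbf g$, both $\mathbb E_{\mathbf x,\mathbf s}Z$ and $\|\mathbf g\|$ are polynomial in $\Lambda_0/(\rho_0\eta)$. On this event, all $\|\bar{\mathbf h}_l\|$ have a common upper bound $H_0\ge1$ of the same form.

If none of the layers $2,\dots,L-1$ is dead and $Z<\infty$, downward induction gives $\|\boldsymbol\delta_l\|=\prod_{i=l}^{L-1}R_i/\|\bar{\mathbf h}_i\|$. It follows that $\gamma\ge(H_0Z^2)^{-L}$. In this case, $\gamma\le\lambda$ implies $Z\ge H_0^{-1/2}\lambda^{-1/(2L)}$. Markov's inequality over $(\mathbf x,\mathbf s)$ finishes the proof. □

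### A.4 PROOF OF THEOREM 3

We adapt the reduction of Daniely & Vardi (2021). Case (ii) uses the inactive-neuron idea of Daniely et al. (2023).

Suppose a learner achieves the stated risk in time $\Lambda^b$, including evaluation of its predictor. Set $\Lambda=N^2$, and take $k$ and $\Pi$ from Assumption 2 with $e=2b+1$.

Encode a random tuple $I$ by $k$ one-hot vectors, and let $\mathcal D$ be the distribution of this encoding. For each $\mathbf p\in\Pi^{-1}(1)$, the Hamming distance $e_{\mathbf p}(\mathbf x)$ between $\mathbf u_I$ and $\mathbf p$ is affine in $\mathbf x$. Moreover,

$$\Pi(\mathbf u_I)=2\sum_{\mathbf p\in\Pi^{-1}(1)}\max\{0,\tfrac12-e_{\mathbf p}(\mathbf x)\}.$$

The first layer has pre-activations $\frac12-e_{\mathbf p}$. If $\kappa>0$, it also has their negatives, and we use $\max(0,t)=(\sigma(t)+\kappa\sigma(-t))/(1-\kappa^2)$. Thus $\Pi(\mathbf u_I)$ is linear in $\mathbf h_1$.

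Each later layer has one neuron. Layers $3,\dots,L$ have weight 1 and, unless stated otherwise, bias 0. Let $\nu$ be the point mass at this network, with the following choices.

*Case (i).* Set $a_2=(1+\Pi(\mathbf u_I))/4$. Let $\boldsymbol\xi_\tau$ consist of independent signs on layers $3,\dots,L$ and zeros elsewhere. All pre-activations are at least $1/4$ in absolute value, and $\boldsymbol\delta_2=\dots=\boldsymbol\delta_L=1$. So $\gamma\ge1/4$.

*Case (ii).* Set $a_2=1/4-\Pi(\mathbf u_I)/2$, and give layer 3 the bias $1/4$. Let $\boldsymbol\xi_\tau$ consist of independent signs on layers $2,\dots,L$ and zeros on layer 1. All pre-activations are again at least $1/4$ in absolute value. If $\Pi(\mathbf u_I)=0$, then $\mathbf h_1=0$. If $\Pi(\mathbf u_I)=1$, then $h_2=0$ in every task, for large $N$.

In both cases, the modified Assumption 1 holds for large $N$. The unperturbed output is $1/4$ or $1/2$, according to the bit $\Pi(\mathbf u_I)$. The label $f(\mathbf x;\mathbf w_\tau)$ is within $\mathcal O(\rho)$ of that output. It can be computed from the bit and $\boldsymbol\xi_\tau$, without knowing $\mathbf u$.

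A distinguisher can therefore simulate all training and test tasks. It uses its tuples as draws from $\mathcal D$, uses its challenge bits in place of $\Pi(\mathbf u_I)$, and samples the deviations itself. It runs the learner for at most $\Lambda^b$ steps and evaluates the predictor on an unused tuple. It decodes a bit by comparing the prediction with $3/8$, and accepts if this bit equals the challenge bit.

For pseudorandom bits, a wrong decoding means a prediction error of at least $1/10$. By Markov's inequality, this has probability at most $1/10$. For uniform bits, the distinguisher accepts with probability at most $1/2$. Its advantage is thus at least $0.4>1/3$, contradicting Assumption 2. □
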